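\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}_\Omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf A primal-dual method with correction step and the optimal
convergence exponents for total variation image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}\quad We determine, up to logarithmic factors, how many
applications of a general bounded imaging operator and its adjoint are needed
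to solve a two-dimensional total variation restoration problem. For the
TV-L$_1$ model, the optimal error after $N$ applications is $N^{-3/2}$ for the
anisotropic total variation and $N^{-5/3}$ for the isotropic one, whereas the
usual primal-dual methods guarantee $O(1/N)$. For the TV-L$_2$ model the optimal
errors are $N^{-3}$ and $N^{-10/3}$, whereas FISTA guarantees $O(1/N^2)$. One
inexact primal-dual method with correction step attains all four rates. It needs
no strong convexity, source condition or spectral decay, and its iteration count
depends only logarithmically on the number of pixels. The lower bounds hold for
all randomized methods. The exponent $5/3$ comes from a new estimate for the
size of the approximate faces of the isotropic total variation ball.
\\ \ \\
{\bf Key Words.}\quad primal-dual method, total variation, acceleration, oracle
complexity, prediction and correction, image deblurring
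\end{minipage}
\end{center}

\section{Introduction}
Divide $\Omega=[0,1]^2$ into $n\times n$ square pixels, $n\ge2$, and let $X$ be
the space of functions that are constant on each pixel and vanish outside
$\Omega$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$
inner product and norm, and $\|\cdot\|_s$ for the $L^s$ norm. The subject of this
paper is the restoration problem
\begin{equation}\label{primal}
\min_{x\in X}\ F(x)=\frac1s\|Kx-f\|_s^s+\mu J_q(x),\qquad s,q\in\{1,2\},
\end{equation}
where $K:X\to X$ is linear, $f\in X$ is the observed image and $\mu>0$ is fixed.
We call $(K,f)$ \emph{admissible} if $\|K\|\le1$ and $\|f\|_s\le1$. This
normalization covers every blur, spatially varying or not, whose matrix is
nonnegative with row and column sums at most one.

To define $J_q$, let $\BV$ be the space of functions of bounded variation on
$\R^2$ that vanish outside $\Omega$. Let $P$ be the orthogonal projection of
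$L^2(\R^2)$ onto $X$, that is, averaging over pixels. Put
\[
\TV_1(u)=|D_1u|(\R^2)+|D_2u|(\R^2),\qquad \TV_2(u)=|Du|(\R^2),
\]
\begin{equation}\label{defJ}
J_q(x)=\inf\{\TV_q(u):u\in\BV,\ Pu=x\}.
\end{equation}
Pixel averaging does not increase $\TV_1$, so $J_1$ is the usual anisotropic
discrete total variation with zero boundary values. For $q=2$, problem
\eqref{primal} is the problem with the exact isotropic total variation of
\cite{ROF} and an operator that acts on pixel averages. Both $J_q$ are norms, and
by the Sobolev inequality
\begin{equation}\label{sob}
\|x\|\le J_2(x)\le J_1(x)\le\sqrt2\,J_2(x).
\end{equation}

Problem \eqref{primal} has the saddle point form
\begin{equation}\label{saddle}
\min_{x\in X}\max_{y\in X}\ L(x,y)=\mu J_q(x)+\langle Kx,y\rangle-g(y).
\end{equation}
Here $g(y)=\langle f,y\rangle+\frac12\|y\|^2$ if $s=2$. If $s=1$, then
$g(y)=\langle f,y\rangle$ for $\|y\|_\infty\le1$ and $g(y)=+\infty$ otherwise.
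The dual function is $d(y)=\inf_xL(x,y)$, and $d(y)\le\min F$ for all $y$.

In \cite{CP}, a primal-dual method for such problems was shown to converge at the
rate $O(1/N)$, and at the rate $O(1/N^2)$ when one term is strongly convex. For
$s=2$ the rate $O(1/N^2)$ is also attained by FISTA \cite{BT}. In \cite{RC}, the
primal-dual rates were extended to inexact proximal steps. This justifies nested
methods, which spend inner iterations on the total variation in order to apply an
expensive $K$ less often. Fang, Hu and Chen \cite{FHC} proposed a nested method
with a correction step and matrix step sizes, proved an ergodic $O(1/N)$ rate in
the number of outer iterations, and applied the method to TV-L$_1$ deblurring.
They left acceleration open. Since TV-L$_1$ has no strongly convex term, and
$O(1/N)$ is optimal for general bilinear saddle point problems \cite{OX}, it is
not clear that this model can be accelerated at all.

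Faster rates have recently been found for particular constraint sets. In
\cite{KOS}, matrix games in which one player ranges over a simplex were solved at
the rate $N^{-3/2}$ in the number of matrix-vector products. In \cite{MBGM,LGD},
Euclidean-smooth functions were minimized over the $\ell_1$ ball at the rate
$N^{-3}$. Both rates are up to logarithms. The method of \cite{LGD} is an
accelerated level method that queries Steiner points. These bounds are governed
by the size of the whole constraint set.

Starting from the question in \cite{FHC}, we ask how few products with $K$ and
$K^T$ suffice for \eqref{primal} when the inner work is not counted. Put
\[
\kappa_1=\frac32,\qquad\kappa_2=\frac53 .
\]
We prove that the optimal worst-case error after $N$ products is
$N^{-s\kappa_q}$, up to powers of $\log(nN)$:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
model & classical rate & optimal, anisotropic & optimal, isotropic\\
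\hline
TV-L$_1$ & $N^{-1}$ & $N^{-3/2}$ & $N^{-5/3}$\\
TV-L$_2$ & $N^{-2}$ & $N^{-3}$ & $N^{-10/3}$\\
\hline
\end{tabular}
\end{center}
The upper bounds (Theorem \ref{upper}) hold for all $n$ and $\mu$, and they bound
the duality gap. The lower bounds (Theorem \ref{lower}) hold for randomized
methods, for $n\ge N^4$ and for each fixed $\mu$ below an absolute constant.

The anisotropic upper bounds are the total variation counterparts of
\cite{KOS,MBGM,LGD}. The isotropic ones need a different idea: by \eqref{sob} the
two unit balls agree up to a factor $\sqrt2$, and yet the exponents differ. We
use the fact that a nearly optimal dual point confines the minimizers to an
approximate face of the ball. We then show that, apart from a subspace of small
dimension, every such face of the isotropic ball has small Gaussian width (Lemma
\ref{face}). Exposed faces and their level sets were studied in \cite{CDPP,DDP},
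and Gaussian widths for the anisotropic total variation in \cite{CG}. Our
estimate is uniform over all certificates bounded in $L^2$, which is the only
bound that a general operator provides.

Section \ref{sec:pr} introduces inexact centers and proves the estimate for
faces. Section \ref{sec:alg} contains the method and its convergence rate.
Section \ref{sec:low} constructs the worst-case examples, and Section
\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pr}
The letters $C,c$ denote positive absolute constants that may change from line to
line, and $C_\mu$ may also depend on $\mu$. A dyadic number is an integer power
of $2$. The Gaussian width of $S\subset X$ is
$w(S)=\E\sup_{x\in S}\langle\zeta,x\rangle$, where $\zeta$ is a standard Gaussian
vector of the Euclidean space $X$.

For a nonempty compact convex set $S\subset X$ and $\tau>0$, let
\[
W_\tau(S)=(2\pi\tau^2)^{-\dim X/2}\int_X
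\exp\Big(-\frac{\dist(x,S)^2}{2\tau^2}\Big)\,dx ,
\]
and let $\pi_S$ be the probability measure whose density is proportional to the
integrand. Up to scaling, $W_\tau$ is the Wills functional. It is increasing in
$S$ and equals $1$ on points. McMullen's inequality \cite{McM,Vit} states that
$\log W_\tau(S)\le w(S)/\tau$. See \cite{Mou} for the use of $\log W_\tau$ as a
measure of complexity.

\begin{definition}
A point $z\in X$ is a $\tau$-center of $S$ if every closed half-space containing
$z$ has $\pi_S$-measure at least $1/3$.
\end{definition}

\begin{remark}
The measure $\pi_S$ is log-concave. By Gr\"unbaum's inequality in the form given
in \cite{LV}, every half-space containing its barycenter has measure at least
$1/e$. Thus $\tau$-centers exist, and they are inexact barycenters.
\end{remark}

\begin{lemma}\label{wills}
Let $S'\subset S\subset X$ be nonempty compact convex sets.
\begin{itemize}
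\item[(i)] Suppose that $\|x\|\le r$ on $S$. Let $V\subset X$ be a subspace and
$Q$ the orthogonal projection onto $V^\perp$. Then
$\log W_\tau(S)\le\dim V\cdot\log(1+r/\tau)+w(QS)/\tau$.
\item[(ii)] If $z$ is a $\tau$-center of $S$ and $\dist(z,S')\ge3\tau$, then
$W_\tau(S')\le\frac34W_\tau(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) In an orthonormal basis of $V$ we have $S\subset[-r,r]^{\dim V}\times QS$.
The functional $W_\tau$ is multiplicative on orthogonal products, and
$W_\tau([-r,r])=1+2r/(\tau\sqrt{2\pi})$. Apply McMullen's inequality to $QS$.

(ii) Choose a unit vector $u$ with $\langle u,x-z\rangle\ge3\tau$ on $S'$, and
let $H=\{x:\langle u,x-z\rangle\le0\}$. Let $\Pi$ be the projection onto $S'$ and
$U=\dist(\cdot,S')^2/(2\tau^2)$. The gradient $\nabla U(x)=(x-\Pi x)/\tau^2$ is
$\tau^{-2}$-Lipschitz, so integration by parts gives
\[
\int\langle u,x-\Pi x\rangle^2d\pi_{S'}=\tau^4\int(\partial_uU)^2d\pi_{S'}
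=\tau^4\int\partial_u^2U\,d\pi_{S'}\le\tau^2 .
\]
On $H$ we have $\langle u,\Pi x-x\rangle\ge3\tau$, hence $\pi_{S'}(H)\le1/9$.
Since $\dist(\cdot,S')\ge\dist(\cdot,S)$,
\[
\tfrac89W_\tau(S')\le\pi_{S'}(X\setminus H)W_\tau(S')
\le\pi_S(X\setminus H)W_\tau(S)\le\tfrac23W_\tau(S).\qedhere
\]
\end{proof}

We next turn to the sets to which Lemma \ref{wills} will be applied.

\begin{definition}
An element $p\in X$ is a certificate if $\langle p,x\rangle\le J_2(x)$ for all
$x\in X$. For $b\in(0,1]$, its approximate face is
\[
\Sigma(p,b)=\{x\in X:J_2(x)\le1,\ J_2(x)-\langle p,x\rangle\le b^2\}.
\]
\end{definition}

For the rest of this section we fix a certificate $p$ and a number
$\Lambda\ge\max\{1,\|p\|\}$. By \eqref{defJ}, $|\int pu|\le\TV_2(u)$ on $\BV$. The
Hahn--Banach theorem therefore gives a linear functional $\omega$ of norm at most
one on the finite $\R^2$-valued measures such that
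$\omega(D_2u,-D_1u)=\int pu$ for all $u\in\BV$.

An \emph{arc} is an oriented rectifiable path $I$ in $\Omega$. We denote its
length by $|I|$ and identify it with the vector measure given by its unit tangent
times arclength. Its \emph{excess}
\[
e(I)=|I|-\omega(I)
\]
is nonnegative and additive under concatenation. If $\gamma$ is a closed arc, its
winding number $\chi_\gamma$ belongs to $\BV$, and
$\gamma=(D_2\chi_\gamma,-D_1\chi_\gamma)$ as measures. Hence
\begin{equation}\label{stokes}
\omega(\gamma)=\int p\chi_\gamma .
\end{equation}
The \emph{chord} $\sigma$ of $I$ is the oriented segment with the same endpoints.
We put $\delta(I)=|I|-|\sigma|$ and denote by $\chi_I$ the winding number of $I$
followed by the reversed chord. It vanishes outside the convex hull of $I$.

\begin{lemma}\label{wind}
Every arc $I$ stays within distance $\sqrt{|I|\delta(I)}$ of the line through its
chord, and
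\[
\|\chi_I\|^2\le|I|^{3/2}\delta(I)^{1/2},\qquad
\|(|\chi_I|-1)_+\|^2\le|I|^{1/2}\delta(I)^{3/2}.
\]
\end{lemma}
\begin{proof}
Take the line through the chord $\sigma$ as the first axis (any line through
$\sigma$ if it is a point). Let $l_i$ be the variation of the $i$th coordinate
along $I$. Then $l_1\ge|\sigma|$, and $l_1^2+l_2^2\le|I|^2$ by Minkowski's
inequality. Thus $l_2\le\sqrt{2|I|\delta(I)}$. The distance from the axis is at
most $l_2/2$.

Let $N_i(t)$ be the number of times the closed-up arc has $i$th coordinate $t$.
Then $\int N_1\le|I|+|\sigma|$, $\int N_2=l_2$, and
$|\chi_I(t_1,t_2)|\le\frac12\min\{N_1(t_1),N_2(t_2)\}$ almost everywhere.
Integrating $\chi_I^2\le N_1N_2/4$ gives the first inequality. Since $N_1\ge2$ on
the interior of $\sigma$, we have $\int(N_1/2-1)_+\le\delta(I)/2$. Integrating
$(|\chi_I|-1)_+^2\le(N_1/2-1)_+N_2/2$ gives the second.
\end{proof}

Fix a dyadic length $\ell\le1$. For a segment $\sigma$ with midpoint $z$ and unit
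direction $v$ (arbitrary if $\sigma$ is a point), set
\[
R_\theta(\sigma)=\{z+t_1v+t_2v^\perp:|t_1|\le\ell,\ |t_2|\le\theta\ell\}.
\]
We call this rectangle \emph{heavy} if
$\int_{R_\theta(\sigma)}|p|\ge\theta^2\ell/16$. Multiples of a rectangle are
dilations about its center. For dyadic $\theta\le1$, let $\mathcal S_\theta$ be
the set of oriented segments $\sigma\subset\Omega$ such that
\begin{itemize}
\item $\ell/4\le|\sigma|\le\ell$ and $e(\sigma)\le\theta^2\ell$;
\item $\theta$ is the largest dyadic number in $(0,1]$ for which
$R_\theta(\sigma)$ is heavy.
\end{itemize}
Two such segments cannot cross at a large angle, because exchanging their
endpoints would shorten them too much.

\begin{lemma}\label{cross}
Let $\sigma_1,\sigma_2\in\mathcal S_\theta$ have directions $v_1,v_2$. If
$\frac1{16}R_\theta(\sigma_1)$ meets $\frac1{16}R_\theta(\sigma_2)$, then
$|v_1-v_2|<12\theta$. In particular,
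$R_\theta(\sigma_2)\subset CR_\theta(\sigma_1)$.
\end{lemma}
\begin{proof}
Suppose that $\alpha=|v_1-v_2|\ge12\theta$, and put $r=\ell/16$. Project a common
point of the two small rectangles to $z_i\in\sigma_i$. Then $z_i$ is within $r$
of the midpoint of $\sigma_i$, and $|z_1-z_2|\le2\theta r$. The segment
$\sigma_i'=[z_i-rv_i,z_i+rv_i]$ lies in $\sigma_i$, so
\[
\omega(\sigma_1')+\omega(\sigma_2')\ge4r-2\theta^2\ell .
\]
The segments $[z_1-rv_1,z_2+rv_2]$ and $[z_2-rv_2,z_1+rv_1]$ are given by the
vectors $r(v_1+v_2)\pm(z_2-z_1)$. By the parallelogram law, their total length is
at most
\[
2r\sqrt{4-\alpha^2+4\theta^2}\le4r+2r\theta^2-r\alpha^2/2 .
\]
Reversed, these two segments form a closed quadrilateral $\gamma$ with
$\sigma_1'$ and $\sigma_2'$. By \eqref{stokes},
\[
\int p\chi_\gamma\ge\ell\Big(\frac{\alpha^2}{32}-\frac{17\theta^2}{8}\Big)
\ge\frac{\ell\alpha^2}{64}.
\]
Let $\theta'$ be the dyadic number in $(\alpha/8,\alpha/4]$, so that
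$\theta<\theta'\le1/2$. The vertices of $\gamma$ are within
$(\theta/8+\alpha/16)\ell\le\theta'\ell$ of the line through $\sigma_1$, and they
lie in $R_{\theta'}(\sigma_1)$. Since $|\chi_\gamma|\le2$, we obtain
\[
\int_{R_{\theta'}(\sigma_1)}|p|\ge\ell\alpha^2/128\ge\theta'^2\ell/8 .
\]
This contradicts the maximality of $\theta$.
\end{proof}

Let $1/n\le b\le1$. An arc with $\ell/2<|I|\le\ell$ is called \emph{bent} if
$\delta(I)>2e(I)+b^2\ell$. Bent arcs can be covered by few rectangles.

\begin{lemma}\label{cover}
For each dyadic $\theta\in[b,2]$ there is a family $\mathcal R_{\ell,\theta}$ of
at most $C\Lambda^2\theta^{-3}\log n$ rectangles of area at most $C\theta\ell^2$,
such that every bent arc with $\ell/2<|I|\le\ell$ lies in a rectangle of one of
these families.
\end{lemma}
\begin{proof}
The family has two parts. The first covers all rectangles $R=R_\theta(\sigma)$
with
\begin{equation}\label{massive}
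\|p\|_{L^2(R)}\ge\theta/16 .
\end{equation}
Take $\lceil2\pi/\theta\rceil$ equally spaced directions, and for each of them
tile the plane by $2\ell\times2\theta\ell$ rectangles. Every $R_\theta(\sigma)$
lies in the $C$-fold dilate of a tile. For a given direction the dilates have
bounded overlap, so at most $C\Lambda^2\theta^{-2}$ of them satisfy
\eqref{massive}. We include all of these, at most $C\Lambda^2\theta^{-3}$ in
total.

The second part, for $\theta\le1$, covers $R_\theta(\sigma)$ for all
$\sigma\in\mathcal S_\theta$. Let $\mathcal Mp(z)$ be the supremum of the averages
of $|p|$ over all $2\ell\times2\theta\ell$ rectangles containing $z$. C\'ordoba's
maximal inequality \cite{Cor} states that
\[
\|\mathcal Mp\|^2\le C\log(2/\theta)\,\|p\|^2 .
\]
On a heavy rectangle, $\mathcal Mp\ge\theta/(64\ell)$. The integral of
$(\mathcal Mp)^2$ over $\frac1{16}R_\theta(\sigma)$ is therefore at least
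$c\theta^3$ for $\sigma\in\mathcal S_\theta$. Hence a subfamily of
$\mathcal S_\theta$ for which these small rectangles are disjoint has at most
$C\Lambda^2\theta^{-3}\log n$ members. Choose a maximal one, and include
$CR_\theta(\sigma)$ for its members. By Lemma \ref{cross}, these rectangles have
the required covering property.

Now let $I$ be bent, with chord $\sigma$. By \eqref{stokes},
\[
m:=|I|-\omega(\sigma)=\delta(I)+e(\sigma)=e(I)+\int p\chi_I .
\]
Choose the dyadic $\theta$ with $\theta^2\ell/4<m\le\theta^2\ell$. Since
$b^2\ell<m\le2\ell$, we have $b<\theta\le2$. Since $m>2e(I)$,
\begin{equation}\label{flux}
\int p\chi_I>\theta^2\ell/8 .
\end{equation}
By Lemma \ref{wind}, $I$ and the support of $\chi_I$ lie in
$R=R_\theta(\sigma)$. If \eqref{massive} holds, we are done. It does hold when
$\theta\ge1/2$, by \eqref{flux} and $\|\chi_I\|\le\ell$.

Suppose then that $\theta\le1/4$ and that \eqref{massive} fails. We have
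$|\sigma|\ge\ell/2-\ell/16\ge\ell/4$. By \eqref{flux} and Lemma \ref{wind},
\[
\frac{\theta^2\ell}8<\int_R|p|+\theta^{3/2}\ell\,\|p\|_{L^2(R)}
\le\int_R|p|+\frac{\theta^2\ell}{16},
\]
so $R$ is heavy. Let $\theta'\in[\theta,1]$ be the largest dyadic number for
which $R_{\theta'}(\sigma)$ is heavy. Then $e(\sigma)\le m\le\theta'^2\ell$, so
$\sigma\in\mathcal S_{\theta'}$, and $I\subset R_{\theta'}(\sigma)$.
\end{proof}

We can now prove the estimate from which the exponent $5/3$ follows.

\begin{lemma}\label{face}
For every $b\in(0,1]$ there is a subspace $V\subset X$ such that, with $Q$ the
orthogonal projection of $X$ onto $V^\perp$,
\[
\dim V\le C\Lambda^2b^{-3}\log^2n,\qquad
w\big(Q\Sigma(p,b)\big)\le C\sqrt b\,\log^{3/2}n .
\]
\end{lemma}
\begin{proof}
If $b<1/n$, take $V=X$. Assume that $b\ge1/n$.

\emph{Step 1: the subspace.} For each dyadic $\ell\in[n^{-3},1]$ and each
$R\in\mathcal R_{\ell,\theta}$, divide $R$ into $k\times k$ congruent cells,
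where $k=\lceil\theta/b\rceil$. Divide $\Omega$ in the same way, with
$k=\lceil1/b\rceil$. Let $V$ be spanned by the images under $P$ of the indicators
of all these cells. By Lemma \ref{cover},
\[
\dim V\le Cb^{-2}+C\sum_\ell\sum_{\theta\ge b}\Lambda^2\theta^{-3}(\theta/b)^2\log n
\le C\Lambda^2b^{-3}\log^2n .
\]
The boundary of a triangle $\mathcal T\subset R$ passes through the interiors of
at most $6k$ cells, of total area at most $6|R|/k\le Cb\ell^2$. Hence
$\|QP\one_{\mathcal T}\|\le C\sqrt b\,\ell$. In the same way,
\begin{equation}\label{bigtri}
\|QP\one_{\mathcal T}\|\le C\sqrt b\qquad\text{for every triangle }
\mathcal T\subset\Omega .
\end{equation}

For an arc $I$ put $\phi(I)=|I|+e(I)/b^2$, which is additive. Let $\mathcal T_I$
be the triangle spanned by the endpoints and the arclength midpoint of $I$. We
claim that
\begin{equation}\label{tri}
\|QP\one_{\mathcal T_I}\|\le C\sqrt b\,\phi(I)\qquad\text{if }n^{-3}<|I|\le1 .
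\end{equation}
Let $\ell$ be the dyadic number with $\ell/2<|I|\le\ell$. If $I$ is bent, then
$\mathcal T_I$ lies in one of the rectangles, and \eqref{tri} follows. Otherwise,
by Lemma \ref{wind} and $t^{1/4}\le1+t$,
\[
\|\one_{\mathcal T_I}\|\le\ell^{3/4}\delta(I)^{1/4}
\le\sqrt b\,\Big(\ell+\frac{\delta(I)}{b^2}\Big)\le4\sqrt b\,\phi(I).
\]

\emph{Step 2: all triangles at once.} There is a random variable
$Z\ge\|\zeta\|/n$ with $\E Z\le C\sqrt{\log n}$ such that
\begin{equation}\label{gausstri}
|\langle\zeta,QP\one_{\mathcal T}\rangle|\le
Z\big(\|QP\one_{\mathcal T}\|+n^{-4}\big)
\qquad\text{for every triangle }\mathcal T\subset\Omega .
\end{equation}
Indeed, rounding the vertices to the grid of mesh $n^{-10}$ changes
$\one_{\mathcal T}$ by at most $Cn^{-5}$ in $L^2$. Let $Z_0$ be the maximum of
$|\langle\zeta,QP\one_{\mathcal T}\rangle|/\|QP\one_{\mathcal T}\|$ over the grid
triangles, with $0/0=0$. There are at most $n^C$ of them, so
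$\E Z_0\le C\sqrt{\log n}$. As $\E\|\zeta\|\le n$, we may take
$Z=C(Z_0+\|\zeta\|/n)$.

\emph{Step 3: closed curves.} We decompose curves dyadically into triangles, in
the spirit of \cite{LS}. If $I',I''$ are the two halves of $I$, then
$\chi_I=\chi_{I'}+\chi_{I''}\pm\one_{\mathcal T_I}$. Given $I$ with $|I|\le1$, bisect
until the pieces have length at most $n^{-3}$. This takes at most $C\log n$
generations. By \eqref{tri}, \eqref{gausstri} and $n^{-1}\le\sqrt b$, the
triangles of one generation contribute at most $CZ\sqrt b\,\phi(I)$ to
$|\langle\zeta,QP\chi_I\rangle|$.

For a final piece $\tilde I$ we have
$\|\chi_{\tilde I}\|_1\le\|\chi_{\tilde I}\|^2\le|\tilde I|^2$, since winding
numbers are integers. Also $\|Q\zeta\|_\infty\le n\|\zeta\|\le n^2Z$. Such a piece
thus contributes at most $Z|\tilde I|/n$. Altogether,
\[
|\langle\zeta,QP\chi_I\rangle|\le CZ\sqrt b\,\phi(I)\log n .
\]
A closed arc $\gamma$ longer than $1$ can be cut into $\lceil|\gamma|\rceil$ arcs
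of length at most $1$. The winding number of the polygon of their chords is a
signed sum of indicators of at most $2|\gamma|$ triangles, to which
\eqref{bigtri} and \eqref{gausstri} apply. Consequently, by \eqref{stokes}, every
closed arc satisfies
\begin{equation}\label{curve}
|\langle\zeta,QP\chi_\gamma\rangle|\le CZ\sqrt b\,
\Big(|\gamma|+\frac{|\gamma|-\int p\chi_\gamma}{b^2}\Big)\log n .
\end{equation}

\emph{Step 4: images.} Let $u$ be smooth with compact support in the interior of
$\Omega$. For almost every $t$, the set $\{u=t\}$ is a finite union of smooth
closed curves, which we orient so that $\{u>t\}$ is on the left. Then
$u=\int\sum_{\gamma\subset\{u=t\}}\chi_\gamma\,dt$, and
$\TV_2(u)=\int\sum_{\gamma\subset\{u=t\}}|\gamma|\,dt$ by the coarea formula.
Integrating \eqref{curve} gives
\[
|\langle\zeta,QPu\rangle|\le CZ\sqrt b\,
\Big(\TV_2(u)+\frac{\TV_2(u)-\langle p,Pu\rangle}{b^2}\Big)\log n .
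\]
Shrinking towards the center of $\Omega$ and mollifying extends this to all
$u\in\BV$. For $x\in\Sigma(p,b)$, take the infimum over $u$ with $Pu=x$. We get
$\langle\zeta,Qx\rangle\le CZ\sqrt b\log n$, and taking the supremum over $x$ and
then expectations finishes the proof.
\end{proof}

\section{Main results}\label{sec:alg}
Throughout this section $(K,f)$ is admissible. Algorithm 1 maintains a pair
$(\bar x,\bar y)$ and an interval $[l,l+\Delta]$ containing both $F(\bar x)$ and
$d(\bar y)$. It proceeds by trials, each of which either shortens the interval or
doubles an iteration budget $T$.

\begin{algorithm}[ht]
\caption{Primal-Dual Level Method with Correction Step}
\textbf{Initialization:} $\bar x=\bar y=0$, $l=0$, $\Delta=1$, $T=2$.

\textbf{Trial:} Let $\eta=\Delta/16$ if $s=1$ and $\eta=0$ if $s=2$. Set
\[
\lambda=l+\Delta/2,\quad \nu=\eta+s-1,\quad a=2/T,\quad\rho=\sqrt{\nu\Delta T/8},
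\]
\[
x^0=\bar x,\qquad S_0=\{x\in X:L(x,0)\le\lambda,\ L(x,\bar y)\le\lambda\}.
\]
\textbf{Iteration:} For $k=0,1,\dots$, choose a $(\rho/6)$-center $z^k$ of $S_k$
and compute
\begin{align}
y^{k+1}&=\mathop{\arg\max}_{y\in X}\ L\big((1-a)x^k+az^k,y\big)
-\frac\eta2\|y-\bar y\|^2,\label{dualstep}\\
S_{k+1}&=\{x\in S_k:L(x,y^{k+1})\le\lambda\},\label{cut}\\
\bar z^k&\in S_{k+1}\quad\text{with}\quad
\|\bar z^k-z^k\|\le2\dist(z^k,S_{k+1}).\label{corr}
\end{align}
If $\|\bar z^k-z^k\|\le\rho$, \emph{accept} and set $x^{k+1}=(1-a)x^k+a\bar z^k$.
Otherwise \emph{reject} and set $x^{k+1}=x^k$. End the trial as soon as one of
the following occurs.
\begin{itemize}
\item[(a)] A set $S_k$ is empty. Replace $\bar y$ by a convex combination $y$ of
$0,\bar y,y^1,\dots,y^k$ with $d(y)\ge\lambda$, and set $l=\lambda$.
\item[(b)] $T$ steps have been accepted. Replace $\bar x$ by the current iterate.
\item[(c)] $T$ steps have been rejected.
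\end{itemize}
After (a) or (b), replace $\Delta$ by $7\Delta/8$ and reset $T=2$. After (c),
double $T$.

\textbf{Repeat} trials \textbf{until} $\Delta\le\varepsilon$.
\end{algorithm}

An iteration applies $K$ once, in \eqref{dualstep}, and $K^T$ once, in
\eqref{cut}. Given the product with $K$, the maximizer in \eqref{dualstep} is
explicit. The vector $K^T\bar y$ is a combination of products already computed.
The remaining operations involve only $J_q$ and stored vectors, and neither the
center nor the projection \eqref{corr} has to be exact.

\begin{remark}
As in \cite{FHC}, a dual proximal step is taken at a prediction and is followed
by a correction. Here the correction acts on the primal variable. The averaging
and the level sets come from the accelerated level method of \cite{Lan}, and the
choice of $\eta$ from the smoothing of \cite{Nes}. The idea of speeding up a level
method by centers that move little is taken from \cite{LGD}; see also
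\cite{MBGM}, and \cite{BKLLS} for Gaussian-weighted centroids of nested sets. We
use $\tau$-centers because they exploit the subspace of Lemma \ref{face} without
having to know it.
\end{remark}

We first show that the method is correct, and then bound the number of rejected
steps.

\begin{lemma}\label{invariant}
The convex combination in (a) exists, and before and after every trial
\begin{equation}\label{inv}
0\le l\le d(\bar y)\le F(\bar x)\le l+\Delta .
\end{equation}
\end{lemma}
\begin{proof}
Initially $d(0)=0$ and $F(0)\le1$. Assume \eqref{inv} before a trial. Outcome (c)
changes none of the quantities in it.

In case (a), the maximum of the functions $L(\cdot,y)$,
$y\in\{0,\bar y,y^1,\dots,y^k\}$, exceeds $\lambda$ everywhere. By the minimax
theorem, some convex combination of these functions is at least $\lambda$
everywhere. Since $L$ is concave in $y$, the same combination of the points
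satisfies $d(y)\ge\lambda$. As $F(\bar x)\le\lambda+\Delta/2$, \eqref{inv} is
preserved.

In case (b), put $\tilde L(x,y)=L(x,y)-\frac\eta2\|y-\bar y\|^2$ and
$\tilde F=\max_y\tilde L(\cdot,y)$. For $s=1$ the domain of $g$ has diameter $2$,
so for both values of $s$ we have $F-\Delta/8\le\tilde F\le F$. The function
$\tilde L$ is $\nu$-strongly concave in $y$. Hence, if $y$ maximizes
$\tilde L(x',\cdot)$, then for every $x$
\[
\tilde F(x)-\tilde L(x,y)\le
\max_{y'}\Big\{\langle K(x-x'),y'-y\rangle-\frac\nu2\|y'-y\|^2\Big\}
\le\frac{\|x-x'\|^2}{2\nu}.
\]
For an accepted step, apply this with $x'=(1-a)x^k+az^k$ and $x=x^{k+1}$. Using
convexity in $x$, $\bar z^k\in S_{k+1}$ and $a\rho^2/(2\nu)=\Delta/8$, we get
\[
\tilde F(x^{k+1})\le\tilde L(x^{k+1},y^{k+1})+\frac{a^2\rho^2}{2\nu}
\le(1-a)\tilde F(x^k)+a\Big(\lambda+\frac\Delta8\Big).
\]
We have $\tilde F(x^0)\le\lambda+\Delta/2$ and $(1-a)^T\le e^{-2}$. After $T$
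accepted steps the iterate $x$ thus satisfies $\tilde F(x)\le\lambda+\Delta/4$.
Therefore $F(x)\le l+7\Delta/8$.
\end{proof}

\begin{lemma}\label{reject}
If $S_0\ne\emptyset$ and $T>4\log W_{\rho/6}(S_0)$, then the trial does not end
with (c).
\end{lemma}
\begin{proof}
The sets $S_k$ are nested and convex, and they are compact because
$L(x,0)=\mu J_q(x)$. At a rejected step, \eqref{corr} gives
$\dist(z^k,S_{k+1})>\rho/2$. By Lemma \ref{wills}(ii), $W_{\rho/6}$ is then
multiplied by at most $3/4$. It is at least $1$ on nonempty sets, so $T$
rejections would give $T\log(4/3)\le\log W_{\rho/6}(S_0)$. This is impossible,
since $\log(4/3)>1/4$.
\end{proof}

\begin{theorem}\label{upper}
Let $s,q\in\{1,2\}$, $n\ge2$, $\mu>0$ and $\varepsilon\in(0,1)$. For every
admissible $(K,f)$, Algorithm 1 returns $(\bar x,\bar y)$ with
$F(\bar x)-d(\bar y)\le\varepsilon$ after at most
\[
C_\mu\,\varepsilon^{-1/(s\kappa_q)}\log^3(n/\varepsilon)
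\]
products with $K$ and $K^T$.
\end{theorem}
\begin{proof}
Consider a trial with $S_0\neq\emptyset$. It has $\varepsilon<\Delta\le1$. Put
$t=\Delta^{1/s}$ and $\mathcal L=\log(n/\varepsilon)$. For both values of $s$ we
have $\rho\ge t\sqrt T/12$. Since $l\le F(0)\le1$, we also have $\lambda\le2$, so
\begin{equation}\label{radius}
\|x\|\le J_2(x)\le J_q(x)\le2/\mu\qquad\text{on }S_0 .
\end{equation}
We next choose $p$ and $b$ such that $S_0\subset\frac2\mu\Sigma(p,b)$. If $q=1$,
take $p=0$ and $b=1$; the inclusion is \eqref{radius}.

If $q=2$, take $p=-K^T\bar y/\mu$ and $b=t^{1/5}$. By \eqref{inv}, $d(\bar y)$ is
finite. Since $J_2$ is homogeneous, it follows that $p$ is a certificate and that
$d(\bar y)=-g(\bar y)$. In particular $g(\bar y)\le0$, which implies
$\|\bar y\|\le2$ for both values of $s$. Thus $\|p\|\le2/\mu$. For $x\in S_0$,
\[
\mu\big(J_2(x)-\langle p,x\rangle\big)=L(x,\bar y)-d(\bar y)\le\lambda-l=\Delta/2 .
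\]
Together with \eqref{radius} and $\Delta\le b^2$, this gives the inclusion.

Lemma \ref{wills}(i) and Lemma \ref{face} now yield
\[
\log W_{\rho/6}(S_0)\le
C_\mu\Big(\frac{\mathcal L^3}{b^3}+\frac{\mathcal L^{3/2}\sqrt b}{t\sqrt T}\Big).
\]
By Lemma \ref{reject}, the trial ends with (a) or (b) as soon as
\[
T\ge C_\mu\mathcal L^3\big(b^{-3}+b^{1/3}t^{-2/3}\big).
\]
The expression in parentheses is at most $2t^{-2/3}$ for $q=1$ and equals
$2t^{-3/5}$ for $q=2$. A trial has at most $2T$ iterations, and $T$ is doubled
after each outcome (c). Hence one value of $\Delta$ costs at most
$C_\mu\mathcal L^3\Delta^{-1/(s\kappa_q)}$ iterations. Summing over the geometric
sequence of values $\Delta>\varepsilon$ gives the stated count. The bound on the
gap is \eqref{inv}.
\end{proof}

\begin{remark}\label{fd}
The argument for $q=1$ uses only that the regularizer is a norm bounded below by
a constant multiple of $J_2$. The upper bounds with exponent $3/2$ therefore also
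hold for the forward-difference discretization of the isotropic total variation
with zero boundary values.
\end{remark}

\section{Worst-case examples}\label{sec:low}
In this section a \emph{method} is any randomized procedure that knows $n$,
$\mu$ and $f$, accesses $K$ only through adaptively chosen products $Kx$ or
$K^Ty$, and outputs an element of $X$. We first find a cube of high dimension on
which the total variation is constant. We then hide a hard linear system in it.

\subsection{Cubes of constant total variation}

\begin{lemma}\label{cube}
Let $k\ge2$ be even. Put $(M,h)=(k(k-1)/2,\,k^{-1})$ if $q=1$, and
$(M,h)=(k^3/2,\,k^{-2})$ if $q=2$. There exist $p\in L^\infty(\Omega)$,
$u_0\in\BV$ and pairwise disjoint sets $G_i^\pm\subset\Omega$, $1\le i\le M$,
such that:
\begin{itemize}
\item[(i)] $\|p\|_\infty\le C$, and $\int pu\le\TV_q(u)$ for all $u\in\BV$;
\item[(ii)] for all $\xi\in[-h,h]^M$, the function
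$u_\xi=u_0+\sum_i\xi_i(\one_{G_i^+}-\one_{G_i^-})$ satisfies
$\TV_q(u_\xi)=\int pu_\xi=t_0$, where $t_0\le C$ does not depend on $\xi$;
\item[(iii)] $u_0$ is constant on each $G_i^+\cup G_i^-$, and if $n\ge Ck^2$, each
$G_i^\pm$ contains pixels of total area at least $c/M$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The anisotropic case.} Let $\psi$ equal $-1$ on $(-\infty,1/3]$ and $1$ on
$[2/3,\infty)$, and be affine in between. Put $p=\dv v$, where
$v(t_1,t_2)=(\psi(t_1),\psi(t_2))$. Then $\int pu=-\int v\cdot Du$, which gives
(i).

Divide $\Omega$ into $3k\times3k$ equal squares $B_{ij}$, $0\le i,j<3k$. Let
$u_0=2h(\min\{i,k\}+\min\{j,k\})$ on $B_{ij}$. As pairs $G^\pm$ take $B_{ij}$ and
$B_{ji}$ with $i<j<k$. In each coordinate, $u_\xi$ jumps only upwards on
$[0,1/3]$, is constant on $(1/3,1)$, and jumps downwards at $1$. Hence
$-\int v\cdot Du_\xi=\TV_1(u_\xi)$. Since $p=0$ on the paired squares and
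$0\le u_0\le4$, (ii) follows, and (iii) is clear.

\emph{The isotropic case.} Use polar coordinates $(r,\vartheta)$ about the center
of $\Omega$. Let $\alpha=1/(8k^2)$ and
\[
r_j(\vartheta)=\frac14+\alpha\Big(j+\frac{(-1)^j}2\cos k\vartheta\Big),
\qquad-1\le j\le k^2+1 .
\]
Then $r_{j+1}-r_j=\alpha(1-(-1)^j\cos k\vartheta)\ge0$. Consecutive curves touch
tangentially at $k$ points, and the \emph{band} $\{r_j<r<r_{j+1}\}$ consists of
$k$ congruent \emph{lenses}. Fill each band with the curves
$r=(1-t)r_j+tr_{j+1}$, $0\le t\le1$. The curve with $t=1/2$ is a circle.

On the annulus $\frac14-\frac\alpha2\le r\le\frac14+\alpha(k^2+\frac12)$, let $v$
be the outer unit normal of these curves. All of them satisfy
$|r'|\le\frac12\alpha k|\sin k\vartheta|$, so $v$ is well defined and continuous,
also at the points of contact. It is locally Lipschitz away from those finitely
many points. Inside a lens, $\dv v$ is the curvature of the curve through the
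point. This is bounded by an absolute constant, because $|r'|,|r''|\le1/16$ and
$r\ge1/5$. Extend $v$ by the radial field of length $r/(\frac14-\frac\alpha2)$
inside the annulus and by the unit radial field outside. The result is
continuous, $|v|\le1$, and its distributional divergence is bounded, since a
finite set carries no divergence of a bounded field. Thus $p=\dv v$ satisfies (i).

Let $0\le j<k^2$, and let $G$ be the union of $\{r<r_j\}$ and any collection of
lenses of the $j$th band. The outer normal of $G$ is $v$, so
$\TV_2(\one_G)=\int_Gp$. The functions with $\TV_2(u)=\int pu$ form a convex cone,
because $u\mapsto\TV_2(u)-\int pu$ is nonnegative and sublinear. Put
\[
u_0=2h\sum_{j=0}^{k^2-1}\Big(\one_{\{r<r_j\}}+\frac12\one_{\{r_j<r<r_{j+1}\}}\Big),
\]
and split the lenses of each of these bands into pairs $G_i^\pm$. Passing from
$u_0$ to $u_\xi$ replaces the coefficient $\frac12$ of each lens by a number in
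$[0,1]$. Each summand is then a convex combination of functions $\one_G$, so
$u_\xi$ lies in the cone. By rotational symmetry,
$\int_{G_i^+}p=\int_{G_i^-}p$. As $0\le u_0\le2$, this proves (ii).

Finally, each lens contains the interior of a polar rectangle of angle $\pi/k$
and radial width $\alpha$. This gives (iii).
\end{proof}

\subsection{Optimality of the exponents}
The next lemma rests on the fact that the unexplored part of a Gaussian matrix
remains Gaussian. This was used for a related purpose in \cite{BHSW}.

\begin{lemma}\label{gauss}
Let $A$ be an $M\times M$ matrix with independent standard Gaussian entries, and
let $z^*=A^{-1}e_1$. If $z\in\R^M$ is computed from $N$ adaptive products with $A$
or $A^T$, where $1\le N\le M/100$, then $|z-z^*|\ge|z^*|/2$ with probability at
least $0.47$.
\end{lemma}
\begin{proof}
We construct $\sigma$-fields $\mathcal F_t$ and $\mathcal F_t$-measurable
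subspaces $U_t,H_t$ of dimension $m=M-t$. Write $P_U$ for the orthogonal
projection onto $U$, and put $A_t=P_{H_t}AP_{U_t}$ and $b_t=A_tz^*$. We maintain
two properties:
\begin{itemize}
\item the random seed, the first $t$ answers, $A-A_t$ and $b_t$ are
$\mathcal F_t$-measurable;
\item given $\mathcal F_t$, the map $A_t:U_t\to H_t$ is standard Gaussian.
\end{itemize}
Start with $U_0=H_0=\R^M$.

If the next query is $Ax$, choose a unit vector $u\in U_t$ with
$P_{U_t}x\in\R u$, and put $v=A_tu/|A_tu|$. If it is $A^Ty$, choose a unit vector
$v\in H_t$ with $P_{H_t}y\in\R v$, and put $u=A_t^Tv/|A_t^Tv|$. In both cases
reveal $A_tu$ and $A_t^Tv$, beginning with the queried one, and set
$U_{t+1}=U_t\cap u^\perp$ and $H_{t+1}=H_t\cap v^\perp$. By rotation invariance,
the remaining block is conditionally standard Gaussian. Moreover,
\[
b_{t+1}=P_{H_{t+1}}\big(b_t-\langle u,z^*\rangle A_tu\big)
\]
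is measurable. Indeed, in the first case $P_{H_{t+1}}A_tu=0$, and in the second
$\langle u,z^*\rangle=\langle v,b_t\rangle/|A_t^Tv|$.

Given $\mathcal F_t$, the vector $z_t=P_{U_t}z^*=A_t^{-1}b_t$ has a rotation
invariant law on $U_t$. We bound the conditional expectation of
$\langle u,z^*\rangle^2/|z^*|^2$, and may assume that $b_t\ne0$. In the first case
it is at most $1/m$. In the second case,
\[
\frac{\langle u,z^*\rangle^2}{|z^*|^2}\le
\frac{|b_t|^2}{|A_t^{-1}b_t|^2}\cdot\frac1{|A_t^Tv|^2}.
\]
In a suitable basis, the first factor is the squared distance of one row of $A_t$
from the span of the others, so it has law $\chi^2_1$. The variable $|A_t^Tv|^2$
has law $\chi^2_m$. By the Cauchy--Schwarz inequality, the expectation is at most
$\sqrt{3/((m-2)(m-4))}\le2/m$. Summing over the steps,
\[
\E\Big[1-\frac{|z_N|^2}{|z^*|^2}\Big]\le\frac{2N}{M-N}\le\frac2{99}.
\]
By Markov's inequality, $|z_N|\ge|z^*|/2$ with probability at least $0.97$. The
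output $z$ is $\mathcal F_N$-measurable and $z_N$ is conditionally symmetric.
Hence $\langle z,z_N\rangle\le0$ with probability at least $1/2$, and in that
event $|z-z^*|\ge|P_{U_N}z-z_N|\ge|z_N|$.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $\mu_0,c,N_0>0$ with the following property. Let
$s,q\in\{1,2\}$, $0<\mu\le\mu_0$, $N\ge N_0$ and $n\ge N^4$. For every method
that uses at most $N$ products, there is an admissible $(K,f)$ on which its
output $x$ satisfies, with probability at least $1/4$,
\[
F(x)-\min F\ \ge\ c\,N^{-s\kappa_q}(\log N)^{-s/2}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{cube} with the least even $k$ for which $M\ge100N$. Then
$M\le CN$, $h\ge cM^{1-\kappa_q}$, and $n\ge Ck^2$ if $N_0$ is large. Choose
unions of pixels $\tilde G_i^\pm\subset G_i^\pm$, all of the same area
$m_0\ge c/M$. The functions
$(\one_{\tilde G_i^+}-\one_{\tilde G_i^-})/\sqrt{2m_0}$ are orthonormal in $X$.
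Let $\Psi:X\to\R^M$ be the map that takes inner products with them. Then
$\|\Psi\|=1$ and, by Lemma \ref{cube}(iii),
\begin{equation}\label{coef}
\Psi Pu_\xi=\sqrt{2m_0}\,\xi .
\end{equation}

Let $\Omega_0$ be a union of $\lfloor n^2/2\rfloor$ pixels. By Kashin's theorem
\cite{Kas}, every $\R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which
the $\ell_1$ norm is at least $c\sqrt m$ times the $\ell_2$ norm. Hence there is
a linear isometry $E:\R^M\to X$ whose values vanish on $\Omega_0$ and satisfy
$\|Ez\|_1\ge c|z|$. Put $\beta=\mu/|\Omega_0|$ and $r=c_0h/\sqrt{\log M}$, where
$c_0$ is a small absolute constant. With $A$ as in Lemma \ref{gauss}, define
\[
Kx=\beta\langle p,x\rangle\one_{\Omega_0}+\frac{EA\Psi x}{6\sqrt M},\qquad
f=(1+\beta t_0)\one_{\Omega_0}+\frac{rEe_1}{6\sqrt M}.
\]
If $\mu_0$ is small enough, $(K,f)$ is admissible whenever $\|A\|\le3\sqrt M$. The
datum $f$ does not depend on $A$, and a product with $K$ or $K^T$ can be simulated
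by one product with $A$ or $A^T$. On inadmissible inputs we stop the method after
$N$ products and let its output be arbitrary. Lemma \ref{gauss} then applies to
$z=\Psi x/r$.

For suitable absolute constants, each of the four events
\[
\|A\|\le3\sqrt M,\qquad\|A^{-1}\|\le C\sqrt M,\qquad c\le|z^*|\le C,\qquad
\max_i|z_i^*|\le C|z^*|\sqrt{\frac{\log M}M}
\]
has probability at least $0.95$. The first two are the standard bounds on the
extreme singular values of a Gaussian matrix \cite{DS,Ede}. The last two hold
because $|z^*|^{-2}$ has law $\chi_1^2$ and $z^*/|z^*|$ is uniform on the sphere.
So with probability at least $1/4$ all four hold and $|\Psi x-rz^*|\ge r|z^*|/2$.
We work on this event.

The objective function is
\[
F(x)=\mu\big(J_q(x)-\langle p,x\rangle\big)+\varphi(\langle p,x\rangle)
+\frac1s\Big\|\frac{EA(\Psi x-rz^*)}{6\sqrt M}\Big\|_s^s,
\]
where $\varphi(t)=\mu t+\frac1s|\Omega_0|\,|1-\beta(t-t_0)|^s$. This function of
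$t$ is convex and $\varphi'(t_0)=0$, so $\varphi\ge\varphi(t_0)$. The Poincar\'e
inequality on each pixel gives
\begin{equation}\label{poin}
\Big|\int p\,(u-Pu)\Big|\le\frac Cn\TV_q(u),\qquad u\in\BV .
\end{equation}
If $c_0$ is small enough, $\xi=rz^*/\sqrt{2m_0}$ lies in $[-h,h]^M$. By
\eqref{coef}, \eqref{poin} and Lemma \ref{cube}(ii),
\[
\min F\le F(Pu_\xi)\le\varphi(t_0)+C/n .
\]

Now consider the output $x$. If $F(x)>2$, its error is at least $1$, because
$F(0)\le1$. Otherwise $\mu J_q(x)\le2$, and Lemma \ref{cube}(i) and \eqref{poin}
give $\mu(J_q(x)-\langle p,x\rangle)\ge-C/n$. Also
$|A(\Psi x-rz^*)|\ge cr/\sqrt M$. Therefore
\[
F(x)-\min F\ge c\Big(\frac rM\Big)^s-\frac Cn
\ge c\,N^{-s\kappa_q}(\log N)^{-s/2}-CN^{-4}.
\]
Since $s\kappa_q\le10/3$, the last term can be absorbed for $N\ge N_0$. By
Fubini's theorem, there is a fixed matrix $A$ with $(K,f)$ admissible for which
the bound holds with probability at least $1/4$ over the randomness of the
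method.
\end{proof}

\begin{remark}
Restrictions on $\mu$ and $n$ are unavoidable. For $\mu\ge1$, \eqref{sob} shows
that $x=0$ is always optimal, and $n^2$ products determine $K$ completely.
\end{remark}

\section{Conclusions}\label{sec:con}
The TV-L$_1$ model can be accelerated although it has no strongly convex term.
Up to logarithmic factors, accuracy $\varepsilon$ costs $\varepsilon^{-2/3}$
operator applications for the anisotropic total variation and
$\varepsilon^{-3/5}$ for the isotropic one. For TV-L$_2$ the costs are
$\varepsilon^{-1/3}$ and $\varepsilon^{-3/10}$. Algorithm 1 attains these bounds
without being told the exponent, and no randomized method based on such
applications can improve any of the four exponents.

These are statements about outer iterations. The centers in Algorithm 1 are much
more expensive than a proximal step, and we make no claim about running time. The
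lower bounds concern general operators accessed through products. They do not
apply when $K$ is known to be a convolution, or when linear systems involving
$K^TK$ can be solved directly, as in the primal step of \cite{FHC}. It remains
open whether inner steps as cheap as total variation denoising can attain the same
rates, and whether the exponent $3/2$ of Remark \ref{fd} can be raised to $5/3$
for the forward-difference discretization.

\end{document}
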